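# KV-Cache Lower Bounds for Tensor Transformer Decoding by Pigeonhole

Claude

*Autonomous unpublished manuscript*

## Abstract

The key-value (KV) cache is a major memory cost in tensor attention decoding. Chen, Li, Liang, Shi, Song and Tian [CLL+25] give lower bounds of $\Omega(nd)$ bits for four cache matrices and $\Omega(n^2d)$ bits for two, when $d=\Omega(\log n)$. Their proof uses Johnson–Lindenstrauss projections and the randomized communication complexity of Index. We prove both bounds with neither tool. One fixed query makes the cached values appear as the digits of the attention output, and the pigeonhole principle finishes the proof. This works in every dimension and for every constant success probability. A second short argument covers approximation algorithms for all $d\ge2$. We also determine when the quadratic bound holds for caches that are promised to be Kronecker products.

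## 1 Introduction

A Transformer [VSP+17] generates text one token at a time, and each new token attends to the keys and values of the earlier ones. These vectors are kept in the KV cache, which grows with the context. Haris and Onak [HO25] showed that this growth is unavoidable in the worst case: $n$ tokens in dimension $d=\Omega(\log n)$ require $\Omega(nd)$ bits.

Tensor attention [SHT23, AS24] lets a query attend to pairs of tokens. A decoder may cache four $n\times d$ matrices, or their two $n^2\times d$ column-wise Kronecker products. The main theorems of [CLL+25] (Theorems 4.1 and 4.2, formally B.1 and B.2) concern algorithms that return the exact output with probability $9/10$. They state that, for $d\ge C_u\log n$ with a universal constant $C_u$, the two formats require $\Omega(nd)$ and $\Omega(n^2d)$ bits respectively.

The proofs follow [HO25] and have three ingredients. Gaussian concentration supplies nearly orthogonal keys. A two-case softmax estimate shows that a scaled key retrieves a chosen bit. The lower bound for Index then turns retrieval into a memory bound. This leads to the following question:

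> *Can these bounds be proved directly from the definition of attention?*

They can. Give token $t$ the score $t$ and a value $x_t\in\{0,1\}^d$. The output is a fixed multiple of $\sum_t e^t x_t$. Since $e>2$, this sum determines every bit of every $x_t$. Different caches therefore have different answers, while an algorithm with $S$ bits has at most $2^S$ answers available.

The contributions of this paper are these:

- We prove both memory bounds from one pigeonhole lemma, for all $d\ge1$ (Theorems 4.1 and 4.2, via Lemma A.1). The proof has no random keys, no softmax estimate and no communication problem.
- We prove the bounds for approximation algorithms, for all $d\ge2$ (Theorem 4.4). This argument is also self-contained, and it does not depend on low-order digits of the output.
- We close a gap in the two-cache theorem. Its statement in [CLL+25] concerns Kronecker products, but its proof uses arbitrary matrices. We prove it under both readings, and show that for products of integer matrices it needs entries of $\Omega(n)$ bits (Proposition 4.3).

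**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the results, Section 5 treats low dimensions, and Section 6 concludes. Appendix A contains the proofs.

## 2 Related Work

**Space lower bounds for attention.** The closest works are [HO25] and [CLL+25]. Kochetkova et al. [KSH+25], Liberty, Andoni and Kleiner [LAK26], and J. Y. Chen et al. [CFI+26] study how memory depends on the allowed error and on the norms of keys and queries. Their lower bounds also reduce from Index using nearly orthogonal keys. We do not reprove those finer bounds. The all-ones padding in Fact 3.5 is taken from [CLL+25].

**Digits and state counting.** Storing a string in the digits of a number is a classical device, used for neural networks by Siegelmann and Sontag [SS95]. Comparing the number of states with the number of required outputs is also standard. For example, Jelassi et al. [JBKM24] use it to show that fixed-state models cannot copy long strings. The observation made here is that a single softmax query produces such an encoding, so that state counting is enough.

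**Lookup by attention.** Our approximation argument retrieves a value with a scaled query, as in [HO25], whose Remark 7 notes that a whole row is recovered. Keys on a parabola are a known lookup device: see Barceló et al. [BKLP24] for hard attention and Yang et al. [YSCA24] for softmax. That unbounded queries obstruct compression is observed informally in [LAK26]. The last step of that argument is the standard exponential-moment bound for a maximum, which here amounts to a direct proof of a large-alphabet form of Index.

## 3 Preliminary

Section 3.1 sets notation and Section 3.2 defines attention. Section 3.3 describes the streaming model, and Section 3.4 embeds ordinary attention in tensor attention.

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$, and let $\log$ have base $2$. In $\mathbb R^d$, let $u=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. The entrywise product is $\odot$. Row $t$ of a matrix $X$ is $x_t$. A *$b$-bit integer* is an integer of absolute value less than $2^b$. A vector $\widehat o$ is a *$(1\pm\eta)$-approximation* of $o$ if $|\widehat o_j-o_j|\le\eta|o_j|$ for all $j$.

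### 3.2 Attention with KV Cache

**Definition 3.1 (Column-wise Kronecker product).** For $X,Y\in\mathbb R^{n\times d}$, the matrix $X\oslash Y\in\mathbb R^{n^2\times d}$ has $x_a\odot y_c$ as its row $(a-1)n+c$, for $a,c\in[n]$.

**Definition 3.2 (Attention).** For $q\in\mathbb R^d$ and $K,V\in\mathbb R^{N\times d}$, let

$$
\mathsf{Attn}(q,K,V):=\frac{\sum_{t=1}^N e^{\langle q,k_t\rangle}\,v_t}{\sum_{t=1}^N e^{\langle q,k_t\rangle}}. \tag{1}
$$

The *tensor attention* of $q$ with $K_1,K_2,V_1,V_2\in\mathbb R^{n\times d}$ is $\mathsf{Attn}(q,K_1\oslash K_2,V_1\oslash V_2)$.

### 3.3 The Streaming Model

**Definition 3.3 (Streams).**

- An *ordinary stream* of length $N$ consists of triples $(q_t,k_t,v_t)$ for $t\in[N]$. Its target is $\mathsf{Attn}(q_N,K,V)$.
- A *four-cache stream* consists of quintuples $(q_t,k_{1,t},k_{2,t},v_{1,t},v_{2,t})$ for $t\in[n]$. Its target is the tensor attention of $q_n$.
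- A *two-cache stream* is an ordinary stream of length $n^2$. It is *factored* if its key and value matrices are $K_1\oslash K_2$ and $V_1\oslash V_2$ for some $n\times d$ factors.

These are the input formats used in the proofs of [CLL+25].

**Definition 3.4 (Algorithms).** An *$S$-bit algorithm* reads the stream once and retains one of at most $2^S$ states between items. It knows the parameters and its position in the stream. It has unlimited computing power and free access to a random string $r$ independent of the input. Its final output is a function of $r$, the last item, and the state before that item. It has *success probability* $p$ if, on each allowed stream, this output is correct with probability at least $p$.

### 3.4 From Ordinary to Tensor Attention

**Fact 3.5.** An $S$-bit algorithm for four-cache streams, or for factored two-cache streams, gives an $S$-bit algorithm with the same guarantee for ordinary streams of length $n$.

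*Proof.* Take $K_1=K$ and $V_1=V$, and let $K_2,V_2$ be all-ones matrices. The products repeat each row of $K$ and $V$ exactly $n$ times. This multiplies both sums in (1) by $n$ and leaves the target unchanged. So, on reading $(q,k,v)$, feed the algorithm $(q,k,\mathbf 1,v,\mathbf 1)$ in the first case and $n$ copies of $(q,k,v)$ in the second. ∎

## 4 Space Complexity Barriers

Sections 4.1 and 4.2 state the two main bounds. Section 4.3 recalls the time comparison, and Section 4.4 treats approximation. Throughout, $n\ge2$.

### 4.1 Memory for Four Cache Matrices

**Theorem 4.1 (Informal version of Theorem A.3).** For every $d\ge1$, computing the target of a four-cache stream with constant success probability requires $\Omega(nd)$ bits.

### 4.2 Memory for Two Cache Matrices

**Theorem 4.2 (Informal version of Theorem A.4).** For every $d\ge1$, computing the target of a two-cache stream with constant success probability requires $\Omega(n^2d)$ bits. This remains true if the stream is promised to be factored.

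The first sentence is what the proof in [CLL+25] addresses. That proof takes an arbitrary $0/1$ value matrix, which is usually not factored: each column of a product, arranged as an $n\times n$ array, has rank at most one. The second sentence is the theorem as stated there, with no restriction on the entries.

Our factored instance uses $n$-bit integers, and this length is necessary up to a constant factor.

**Proposition 4.3 (Informal version of Proposition A.5).** For factored streams whose factors have $b$-bit integer entries, where $b>\log n$, the optimal memory is $\Theta(ndb)$ bits.

On factored streams, then, the quadratic bound reflects the length of the entries. It does not separate the two cache formats.

### 4.3 Time Comparison

Theorem 4.3 of [CLL+25] compares two specific procedures. The four-cache procedure forms the two products, using $2n^2d$ multiplications, and then runs the two-cache procedure. It therefore performs $\Omega(n^2d)$ more operations. This is their argument, and it needs no simplification.

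### 4.4 Memory for Approximation Algorithms

The proof of the two main theorems uses their hypothesis that the output is exact. The next theorem removes that hypothesis. It contains Corollaries 4.4 and 4.5 of [CLL+25].

**Theorem 4.4 (Informal version of Theorem A.7).** Let $d\ge2$ and $\eta\in(0,1)$. Producing a $(1\pm\eta)$-approximation with probability $9/10$ requires $\Omega(nd)$ bits on four-cache streams. It requires $\Omega(n^2d)$ bits on two-cache streams, factored or not.

## 5 The Low-Dimensional Regime

For $2\le d=o(\log n)$, Corollaries 6.1 and 6.2 of [CLL+25] state a lower bound of $\Omega(de^d)$ for approximation. In this range $e^d=n^{o(1)}$, so Theorem 4.4 implies and strengthens both.

This is consistent with the $\widetilde O(de^d)$ upper bounds in [HO25, CLL+25]. Those assume keys of norm at most $1$ and queries of norm $O(\log\log n)$, and they measure error additively. The lower-bound statements have no norm restrictions. Our approximation instance uses this freedom: its scores are at least polynomial in $n$, whereas the Johnson–Lindenstrauss instance has scores $O(\log n)$. For exact computation, keys and queries in the unit ball already force linear memory (Remark A.2).

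## 6 Conclusion

The memory bounds for exact tensor attention follow from the uniqueness of digit expansions and the pigeonhole principle. Their approximate versions follow from keys on a parabola and one use of Jensen's inequality. Neither argument needs logarithmic dimension. The quadratic bound holds for unstructured caches with short entries and for factored caches with long entries. Factored caches with short entries can be stored in nearly linear space.

# Appendix

## A Space Lower Bound

Section A.1 proves the main lemma. Sections A.2 and A.3 deduce the two main theorems from it. The remaining sections are not needed for those theorems: Section A.4 treats entry length, and Section A.5 treats approximation. Each lower bound holds even if the algorithm need only succeed on the streams built in its proof.

### A.1 One Query Reveals the Whole Cache

**Lemma A.1.** Suppose that:

- $N\ge2$ and $d,b\ge1$ are integers, and $p\in(0,1]$.
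- An $S$-bit algorithm computes the target of ordinary streams of length $N$ with $b$-bit integer values, with success probability $p$.

Then:

- $S\ge(N-1)db-\log(1/p)$.

*Proof.* Let $\mathcal X$ be the set of $N\times d$ matrices with entries in $\{0,\dots,2^b-1\}$ and last row zero. For $X\in\mathcal X$, take the stream

$$
(q_t,k_t,v_t):=(bu,\ tu,\ x_t),\qquad t\in[N].
$$

With $\theta:=e^b$, its target is

$$
o(X)=\frac{\sum_t\theta^t x_t}{\sum_t\theta^t}.
$$

*The targets are distinct.* The denominator does not depend on $X$. Suppose two matrices differ in column $j$, and let $h$ be the last row where they do. That row changes coordinate $j$ of the numerator by at least $\theta^h$. The earlier rows change it by at most

$$
(2^b-1)\sum_{t=1}^{h-1}\theta^t\ \le\ (\theta-1)\sum_{t=1}^{h-1}\theta^t\ <\ \theta^h.
$$

*The algorithm has few outputs.* Fix $r$. The last triple is the same for every $X$, so the output depends only on the state and takes at most $2^S$ values. It is therefore correct for at most $2^S$ matrices $X$. Averaging over $r$ gives

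$$
2^S\ \ge\ p\,|\mathcal X|\ =\ p\cdot2^{(N-1)db}.\qquad\blacksquare
$$

**Remark A.2.** For $b=1$, the lemma also holds with keys and queries of norm at most $1$. Use the keys $t\ln(1+1/N)\,u$, so that $\theta=1+1/N$. Two equal targets would make $\theta$ a root of an integer polynomial with leading coefficient $\pm1$. This is impossible, because every rational root of such a polynomial is an integer.

### A.2 Four Cache Matrices

**Theorem A.3 (Formal version of Theorem 4.1).** Suppose that:

- $n\ge2$, $d\ge1$ and $p\in(0,1]$.
- An $S$-bit algorithm computes the target of four-cache streams with success probability $p$.

Then:

- $S\ge(n-1)d-\log(1/p)$, even for $0/1$ values and $O(\log n)$-bit integer keys and queries.

*Proof.* Apply Fact 3.5, and then Lemma A.1 with $(N,b)=(n,1)$. ∎

### A.3 Two Cache Matrices

**Theorem A.4 (Formal version of Theorem 4.2).** Suppose that:

- $n\ge2$, $d\ge1$ and $p\in(0,1]$.
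- An $S$-bit algorithm computes the target with success probability $p$ on one of the classes below.

Then:

- On two-cache streams, $S\ge(n^2-1)d-\log(1/p)$, even for $0/1$ values and $O(\log n)$-bit integer keys and queries.
- On factored two-cache streams, $S\ge n(n-1)d-\log(1/p)$, even when the factors and queries have $n$-bit integer entries.

*Proof.* The first claim is Lemma A.1 with $(N,b)=(n^2,1)$. For the second, apply Fact 3.5, and then Lemma A.1 with $(N,b)=(n,n)$. ∎

Taking $p=9/10$ proves Theorems B.1 and B.2 of [CLL+25], and hence their Theorems 4.1 and 4.2, without the hypothesis $d\ge C_u\log n$.

### A.4 Entry Length in Factored Streams

**Proposition A.5 (Formal version of Proposition 4.3).** Suppose that:

- $n\ge2$, $d\ge1$ and $b>\log n$ are integers, and $p\in(0,1]$.
- $S^*$ is the least memory for computing the target, with success probability $p$, on factored streams whose factors have $b$-bit integer entries.

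Then:

- $(n-1)db-\log(1/p)\ \le\ S^*\ \le\ 4nd(b+1)$.

*Proof.* The lower bound follows from Fact 3.5 and Lemma A.1 with $N=n$. The keys used there are $b$-bit integers because $n<2^b$.

For the upper bound, store one quadruple of $b$-bit integer factors whose products agree with all rows read so far. This takes $4nd(b+1)$ bits. When a new row arrives, the stored quadruple reproduces the earlier rows. Replace it by the lexicographically first quadruple that agrees with those rows and the new one. Such a quadruple exists, since the true factors qualify. At the end, the stored quadruple gives both product matrices, and the last item gives the query. ∎

### A.5 Approximation Algorithms

**Lemma A.6.** Suppose that:

- $N,d\ge2$ and $b\ge1$ are integers, $p\in(0,1]$ and $\eta\in(0,1)$.
- $R:=\lceil8/(1-\eta)\rceil$ and $\Sigma:=\{1,R,R^2,\dots,R^{2^b-1}\}$.
- An $S$-bit algorithm gives a $(1\pm\eta)$-approximation of the target of ordinary streams of length $N$ with values in $\Sigma^d$, with success probability $p$.

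Then:

- $S\ge(N-1)(pdb-1)$.

*Proof.* Put $m:=N-1$, $M:=\max\Sigma$ and $C:=\lceil\ln(NM)\rceil$. For $X=(x_1,\dots,x_m)\in(\Sigma^d)^m$ and $i\in[m]$, take the values $x_1,\dots,x_m,\mathbf 1$. Let the first $m$ queries be zero, and set

$$
k_t:=(t,t^2,0,\dots,0),\qquad q_N:=C\,(2i,-1,0,\dots,0).
$$

*A correct answer determines $x_i$.* We have $\langle q_N,k_t\rangle=Ci^2-C(t-i)^2$. After cancelling $e^{Ci^2}$ in (1), row $i$ has weight $1$, and the other rows have total weight at most $Ne^{-C}\le1/M$. The denominator then lies in $[1,2]$, and coordinate $j$ of the numerator lies in $[x_{i,j},\,x_{i,j}+1]$. Hence coordinate $j$ of the target lies in $[x_{i,j}/2,\,2x_{i,j}]$. By the choice of $R$, a correct answer satisfies

$$
\widehat o_j\in[\,4x_{i,j}/R,\ 4x_{i,j}).
$$

These intervals are disjoint for different elements of $\Sigma$, so $\widehat o$ determines $x_i$.

*A state cannot predict many rows.* Let $X$ be uniformly random, and put $L:=|\Sigma^d|=2^{db}$. Given $r$, let $s(X)$ be the state after $m$ triples. It does not depend on $i$.

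For any state $s$, let $y_i(s)\in\Sigma^d$ be the row decoded from the answer that $s$ gives to query $i$. If decoding fails, put $y_i(s):=\mathbf 1$. Let

$$
A(X,s):=|\{i\in[m]:y_i(s)=x_i\}|.
$$

By the success guarantee and averaging, we may fix $r$ so that $\mathbb E_X[A(X,s(X))]\ge pm$. Then

$$
L^{pm}\ \le\ \mathbb E_X\big[L^{A(X,s(X))}\big]\ \le\ \sum_s\mathbb E_X\big[L^{A(X,s)}\big]\ \le\ 2^S\cdot2^m.
$$

The first step is Jensen's inequality, and the second adds nonnegative terms. For the third, fix $s$. The $m$ rows match independently, each with probability $1/L$, so the expectation equals $(2-1/L)^m$. Taking logarithms proves the lemma. ∎

**Theorem A.7 (Formal version of Theorem 4.4).** Suppose that:

- $n,d\ge2$ and $\eta\in(0,1)$.
- An $S$-bit algorithm gives a $(1\pm\eta)$-approximation of the target with success probability $9/10$ on one of the classes below.

Then:

- On four-cache streams, $S\ge\frac25(n-1)d$.
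- On two-cache streams, $S\ge\frac25(n^2-1)d$.
- On factored two-cache streams, $S\ge\frac25n(n-1)d$.

*Proof.* Since $db\ge2$, we have $\frac9{10}db-1\ge\frac25db$. Apply Lemma A.6 with $(N,b)=(n,1)$, $(n^2,1)$ and $(n,n)$ respectively, using Fact 3.5 in the first and third cases. ∎

For fixed $\eta$, the first two cases use only $O(\log n)$-bit integers. The third uses values that are powers of $R$ with $n$-bit exponents.
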